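\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[numbers,compress]{natbib}
\usepackage{hyperref}

\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Aunif}{\mathcal{A}_{\mathrm{unif}}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\PH}{\mathcal{P}(H)}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Learning from Snapshots of Continuous Data Streams:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Think of a sensor that reports without pause but is checked only now and then.
Its errors accumulate between the checks, and only the checks can correct it.
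Devulapalli and Hanneke modeled this situation as the \textit{update-and-deploy}
setting. Their main theorem says that a learner who waits a uniformly random time
in $[0,\Delta]$ between queries can learn any concept class $H$ with expected
total error at most $\Delta\,LD(H)$, where $LD$ is the Littlestone dimension.
We prove this theorem, for the same algorithm and with the same constant, by a
single telescoping sum: the expected error between two consecutive queries is at
most $\Delta$ times the expected drop in dimension at the second of them.
The proof is self-contained and allows any label space.
\end{abstract}

\section{Introduction}

\subsection{A Motivating Example}

Suppose you manage a reservoir. A model reads a probe in the water and declares,
at every moment, whether the water is safe. The true answer requires a laboratory
test, so you send in samples at random times and retrain the model after each
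result. You care about the total time for which the model is wrong, but you never
get to see that quantity. What you do see is how many laboratory results contradict
the model. If you can keep this count small, have you also kept the unseen error
small?

\subsection{A Direct Way to Count Errors}

Devulapalli and Hanneke \cite{DH24} showed that you have. Their uniform sampler
$\Aunif$ runs Littlestone's Standard Optimal Algorithm (SOA) on snapshots of the
stream, taken at times separated by independent uniform gaps.

\paragraph{The Original Argument}
The proof in \cite[Theorem 3.2]{DH24} divides the run into phases, each ending when
a query exposes a mistake. It introduces the probability $\epsilon_k$ that the
$k^{th}$ query does so given that the earlier ones did not, and bounds the expected
error of the first phase by $\Delta\sum_k \epsilon_k\prod_{i<k}(1-\epsilon_i)$.
It then maximizes this series over all sequences $(\epsilon_k)$ by a recursive
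inequality, and restarts the analysis for each later phase.

\paragraph{The Present Argument}
We keep one observation from \cite{DH24}: a predictor may be charged for its errors
on the whole window from which the next query is drawn. We apply it conditionally
on the actual past query times. It then holds at every query, however many mistakes
have been exposed so far, and we can simply add up over all queries. The phases,
the products, the optimization and the restarts all disappear.

\subsection{Our Contributions}

\begin{enumerate}
\item \textbf{A Short Analysis of the Uniform Sampler.}
Our main contribution is the proof in Section \ref{sec:upper} of the following
result, which is Theorem 3.2 (informally, Theorem 1.1) of \cite{DH24}.

\begin{theorem}[Informal Version]
If $LD(H)<\infty$, then $\Aunif$ makes $O(t)$ queries by time $t$, and its expected
total error on every realizable stream is at most $\Delta\,LD(H)$.
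\end{theorem}

We assume no result from learning theory. The property of the SOA that we need is
proved along the way, and so is the query rate.

\item \textbf{Two Complements.}
We give an example showing that the constant in this bound cannot be lowered in
general. To make the characterization of learnability complete, we also prove the
converse \cite[Theorem 3.3]{DH24}, using the original construction but allowing a
random number of queries. The main proof depends on neither complement.
\end{enumerate}

The results of \cite{DH24} on pattern classes are separate from this theorem, and
we do not treat them.

\subsection{Related Work}

The closest work is \cite{DH24}, to which the model, the algorithm and the theorem
are due. We know of no other proof of the theorem in the literature.
Littlestone \cite{L88} introduced the dimension and the SOA, and showed that each
mistake of the SOA lowers the dimension of its version space. Daniely et al.\
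\cite{DSBS15} carried this over to multi-class learning. Inequality \eqref{eq:drop}
below is their argument.

Reading a mistake on a fresh random example as an unbiased estimate of the current
predictor's error is also a classical idea. It underlies online-to-batch conversion
\cite{L89,CCG04} and label efficient prediction \cite{HP97,CLS04}. Our proof is the
in-expectation online-to-batch calculation, with a sampling window that moves with
the learner. What we add is the observation that this calculation yields the whole
error bound of \cite{DH24}, even though the windows are random and overlap.

\section{Learning Framework}

\subsection{Basic Definitions}

Fix an instance space $\X$, a label space $\Y$ and a non-empty concept class
$H\subseteq\Y^{\X}$. For $V\subseteq H$, write $V_{(x,y)}=\{h\in V: h(x)=y\}$.

A \textit{Littlestone tree} for $V$ is a finite perfect binary tree with an instance
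at each internal node and two distinct labels on the edges leaving that node, such
that the instance-label pairs along each root-to-leaf path agree with some $h\in V$.
The \textit{Littlestone dimension} $LD(V)$ is the supremum of the depths of these
trees, with $LD(\emptyset)=-1$. It is monotone under inclusion, and non-negative on
non-empty classes.

A continuous data stream $(X_t,Y_t)_{t\ge0}$ is \textit{realizable} if some $h\in H$
satisfies $h(X_t)=Y_t$ for all $t$. We write $\PH$ for the set of measurable
realizable streams.

\subsection{Update-and-Deploy Setting}

An adversary commits to a stream in $\PH$ without seeing the random seed of the
learner $\A$. At time $0$, and again after each query, $\A$ uses its seed and its
past queries to choose a predictor $\hat f:\X\times\mathbb{R}_{\ge0}\to\Y$ and the
time of its next query, if there is one. A query at time $t$ reveals $(X_t,Y_t)$.
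At every time $t$, the predictor then in force outputs $\hat Y_t=\hat f(X_t,t)$.

Let $Q_{\A}(t)$ be the number of queries in $[0,t]$. The model of \cite{DH24} asks
for $Q_{\A}(t)=O(t)$. Since this number is random, we say that $\A$ has a
\textit{linear querying strategy} if $\E[Q_{\A}(t)]=O(t)$ uniformly over $\PH$.
For $\Aunif$ we prove the almost sure version as well.

\subsection{Integral Mistake-Bounds}

The mistake-bound of $\A$ is the worst-case expected time it spends in error:
\begin{align*}
MB_{\PH}(\A)=\sup_{(X_t,Y_t)_{t\ge0}\in\PH}
\E\left[\int_0^\infty \ind[\hat Y_t\ne Y_t]\,dt\right].
\end{align*}
By monotone convergence, this agrees with the limit over finite horizons used in
\cite{DH24}. As is implicit there, we take query times to be measurable, and the
error indicators of the predictors to be jointly measurable in the time and the
seed, so that these expectations are defined.

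\section{Update-and-Deploy Setting: Bounding the Error One Query at a Time}

\subsection{Littlestone Classes are Learnable}
\label{sec:upper}

\begin{definition}[\cite{DH24}]
We call $H$ \textit{learnable} if some algorithm $\A$ with a linear querying
strategy has $MB_{\PH}(\A)<\infty$.
\end{definition}

The SOA controls mistakes at the query times. Those times form a set of measure
zero, which leaves one thing to settle.

\begin{center}
\textbf{Question:} How do the mistakes at the queries control the error between them?
\end{center}

Algorithm \ref{alg:unif} is the sampler $\Aunif$ of \cite{DH24}, with its rounds
numbered. We maximize over all of $\Y$, which for $\Y=\{0,1\}$ is the rule given
there. A maximizer exists because the dimensions lie in $\{-1,0,\dots,LD(H)\}$.
Ties may be broken by any fixed rule.

\begin{algorithm}[h!]
\caption{Uniform Sampler$(H,\Delta)$ \cite{DH24}}
\label{alg:unif}
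\begin{algorithmic}[1]
\REQUIRE $0\le LD(H)<\infty$ and $\Delta>0$
\STATE $V_0=H$, $t_0=0$
\FOR{$k=0,1,2,\dots$}
  \STATE Draw $t_{k+1}\sim\mathrm{Unif}[t_k,t_k+\Delta]$ using fresh randomness
  \STATE During $[t_k,t_{k+1})$, deploy
         $\hat f_k(x)=\argmax_{y\in\Y}LD\big((V_k)_{(x,y)}\big)$
  \STATE Query at time $t_{k+1}$ and set $V_{k+1}=(V_k)_{(X_{t_{k+1}},Y_{t_{k+1}})}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[{\cite[Theorem 3.2]{DH24}}]
\label{thm:main}
If $LD(H)<\infty$ and $\Delta>0$, then
\begin{align*}
MB_{\PH}(\Aunif)\le\Delta\,LD(H).
\end{align*}
Moreover, $Q_{\Aunif}(t)=O(t)$ both almost surely and in expectation, so $H$ is
learnable.
\end{theorem}

\begin{proof}
\textit{Queries.} The gaps $t_{k+1}-t_k$ are i.i.d.\ with mean $\Delta/2$, whatever
the stream. By the strong law of large numbers, almost surely $t_k\to\infty$ and
$Q_{\Aunif}(t)/t\to2/\Delta$. Each gap is independent of its starting time, so also
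$\frac{\Delta}{2}\E[Q_{\Aunif}(t)+1]
=\E\sum_{k\ge0}(t_{k+1}-t_k)\ind[t_k\le t]\le t+\Delta$.

\textit{Error.} Fix a stream in $\PH$. Every $V_k$ contains the target concept, so
$LD(V_k)\ge0$. Define $e_k(t)=\ind[\hat f_k(X_t)\ne Y_t]$ for all $t\ge0$, whether
or not $\hat f_k$ is in force at time $t$. Then
\begin{align}
\label{eq:drop}
e_k(t_{k+1})\le LD(V_k)-LD(V_{k+1}).
\end{align}
If $e_k(t_{k+1})=0$, this is monotonicity. Otherwise the true and predicted labels
of $X_{t_{k+1}}$ differ. Restricting $V_k$ to the true label gives $V_{k+1}$, and
restricting it to the predicted label gives a class of at least the same dimension.
Joining trees of depth $LD(V_{k+1})$ for these two classes under the root
$X_{t_{k+1}}$ shows that $LD(V_k)\ge LD(V_{k+1})+1$.

Given $t_0,\dots,t_k$, the function $e_k$ is fixed and $t_{k+1}$ is uniform on
$[t_k,t_k+\Delta]$. Hence
\begin{align}
\label{eq:window}
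\E\int_{t_k}^{t_{k+1}}e_k(t)\,dt
\;\le\;\E\int_{t_k}^{t_k+\Delta}e_k(t)\,dt
\;=\;\Delta\,\E[e_k(t_{k+1})].
\end{align}
Sum these non-negative terms over $k\ge0$. Since $t_k\to\infty$, the left sides add
up to the expected total error. By \eqref{eq:drop} and telescoping, the right sides
add up to at most $\Delta\,LD(H)$.
\end{proof}

\begin{remark}[A Deterministic Query Budget]
A variant of the sampler meets a linear budget on every run. Draw $t_{k+1}$ uniformly
from $[k\Delta,(k+1)\Delta)$ and predict with $\hat f_k$ on that entire block, which
is allowed because predictors may depend on time. The expected error on the block
equals $\Delta\,\E[e_k(t_{k+1})]$, so \eqref{eq:drop} again gives the bound
$\Delta\,LD(H)$, now with at most $t/\Delta+1$ queries by time $t$. Sampling at a
random time within each block is a standard device in learning with partial
feedback; see, e.g., \cite{AK04}.
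\end{remark}

\subsection{Can the Theorem be Improved?}

Enlarging the interval in \eqref{eq:window} doubles its length on average, so one
might suspect that the proof wastes a factor of two. The following example shows
that, with arbitrary labels and tie-breaking, it does not. The class is a variant
of one in \cite{DSBS15}, in which any label other than $\star$ identifies the
concept.

\paragraph{Concept Class Example}
Fix $0<\varepsilon<\Delta$ and let $\X=\mathbb{R}_{\ge0}$. Let $\mathcal S$ consist
of the finite sets $S\subseteq\X$ that contain $0$ and whose points are more than
$\varepsilon$ apart, and let $\Y=\mathcal S\cup\{\star\}$. The class $H$ consists of
the constant function $h_\star\equiv\star$ and, for each $S\in\mathcal S$, the
function $h_S$ that takes the value $\star$ on $S$ and the value $S$ elsewhere.
Each label other than $\star$ is used by just one concept, so $LD(H)=1$.

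Run $\Aunif$ on the stream $(X_t,Y_t)=(t,\star)$, breaking ties against $\star$.
With probability $(1-\varepsilon/\Delta)^{k+1}$, the first $k+1$ gaps all exceed
$\varepsilon$. On this event $S=\{t_0,\dots,t_k\}$ belongs to $\mathcal S$ and
$h_S\in V_k$. Moreover, every $h_{S'}\in V_k$ has $t_k\in S'$. So for
$t\in(t_k,t_k+\varepsilon]$ we have $(V_k)_{(t,\star)}=\{h_\star\}$ and
$(V_k)_{(t,S)}=\{h_S\}$. These dimensions tie, and the deployed predictor $\hat f_k$
is wrong at time $t$. The expected total error is therefore at least
\begin{align*}
\sum_{k\ge0}\varepsilon\,(1-\varepsilon/\Delta)^{k+1}=\Delta-\varepsilon.
\end{align*}
Since $\varepsilon$ is arbitrary, Theorem \ref{thm:main} fails with
$c\,\Delta\,LD(H)$ in place of $\Delta\,LD(H)$ for every $c<1$.

\medskip
The hypothesis $LD(H)<\infty$ cannot be removed either, whichever algorithm is used.

\begin{theorem}[{cf.\ \cite[Theorem 3.3]{DH24}}]
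\label{thm:converse}
Suppose that $LD(H)=\infty$ and that $q(T)=\sup_{\PH}\E[Q_{\A}(T)]$ is finite for
every $T$. Then $MB_{\PH}(\A)=\infty$.
\end{theorem}

The proof is in Appendix \ref{app:converse}. Every linear querying strategy satisfies
the condition on $q$, so Theorems \ref{thm:main} and \ref{thm:converse} recover the
characterization of \cite{DH24}: a class $H$ is learnable if and only if
$LD(H)<\infty$.

\appendix

\section{Proof of Theorem \ref{thm:converse}}
\label{app:converse}

The random stream below is the one used in \cite[Appendix A.1]{DH24}.

\begin{proof}
Fix $T>0$ and a positive integer $m\ge2q(T)$. Use $m$ independent fair coins to pick
a path $(x_1,y_1),\dots,(x_m,y_m)$ in a Littlestone tree of depth $m$ for $H$. Let
the stream equal $(x_j,y_j)$ on $I_j=[(j-1)T/m,\,jT/m)$, and $(x_m,y_m)$ from time
$T$ on. Each of the $2^m$ possible streams lies in $\PH$.

Let $N_j$ be the event that $\A$ makes no query in $I_j$. Condition on the learner's
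seed and the first $j-1$ coins. These determine $x_j$ and the run before $I_j$,
including the predictor in force and the pending query time when $I_j$ begins. They
therefore determine whether $N_j$ occurs and, if it does, every prediction made
during $I_j$. The label $y_j$ is still uniform over two distinct values, so each of
these predictions is wrong with probability at least $1/2$.

At most $Q_{\A}(T)$ of the intervals contain a query. Averaging over the coins and
the seed gives
\begin{align*}
\E\int_0^T\ind[\hat Y_t\ne Y_t]\,dt
\;\ge\;\frac{T}{2m}\sum_{j=1}^m\Pr(N_j)
\;\ge\;\frac{T}{2m}\big(m-q(T)\big)
\;\ge\;\frac T4.
\end{align*}
Hence one of the $2^m$ streams forces expected error at least $T/4$. Since $T$ was
arbitrary, $MB_{\PH}(\A)=\infty$.
\end{proof}

\end{document}
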